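# Truthful Federated Learning Auctions under Hard Energy Constraints: Near-Optimal Regret against Per-Slot Lotteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FLORA mechanism of Yuan, Jiao, Zhu, and Zhang recruits battery-powered devices for federated learning through $T$ auctions. Its regret and fit bounds are of order $T^{2/3}$ plus further terms, and its truthfulness concerns one auction at a time. We strengthen these guarantees for bounded input sequences fixed in advance, with private costs and verifiable non-price inputs. Against FLORA's integral benchmark, a simple rule has regret at most one and never overdraws a battery. Our main mechanism competes with the stronger benchmark of optimal per-slot lotteries. If every slot has a winner set with constant energy slack, it has regret $O(\sqrt{T\log(2I)})$ for $I$ devices and respects every battery on every run. It is also exactly truthful in expectation over the whole horizon, for arbitrarily patient, adaptive bidders. When winners are announced, every mechanism with this truthfulness property suffers regret or expected battery overrun $\Omega(\sqrt T/\log^{5/2}T)$, already with three devices. The dependence on $T$ is therefore optimal up to logarithmic factors.**

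## I. Introduction

A federated learning server that buys training from mobile devices has to pay them enough to participate and keep their energy use within their batteries. Yuan et al. [1] modeled this task as a sequence of procurement auctions. Their Theorem 2 and Corollary 1 bound the dynamic regret of their mechanism, FLORA, by

$$O(\max\{\mathcal V_XT^{1/3},\ \mathcal V_\lambda T^{-1/3},\ T^{2/3}\}),$$

and its dynamic fit by $O(T^{2/3})$ plus a Jensen gap. Here $\mathcal V_X$ is the path length of the per-slot optima, and $\mathcal V_\lambda$ is the sum of the squared multipliers. Their Theorem 3 adds truthfulness and individual rationality in each auction. Three challenges remain.

- **Challenge 1: Randomized benchmark.** The integral benchmark of [1] never lets a device spend more than a $1/T$ fraction of its battery in a slot. A lottery that meets this allowance on average can be cheaper by a constant per slot.
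- **Challenge 2: Hard batteries.** Dynamic fit constrains expected consumption. A physical battery constrains every realization.
- **Challenge 3: Forward-looking bidders.** A mechanism that reacts to consumption lets today's bid affect tomorrow's auction. Truthfulness of each auction does not prevent a bidder from exploiting this effect.

In this paper, we meet the three requirements together and determine their cost in $T$ up to logarithmic factors. Throughout, inputs are bounded and fixed in advance, and only prices can be misreported. We call a mechanism *horizon-truthful* if no adaptive strategy raises a bidder's expected total utility when the others bid truthfully. Our results are as follows.

1. Whenever the integral benchmark of [1] exists, a deterministic rule has regret at most $1$ against it and zero fit (Theorem 1). It needs no Slater condition or variation bound. This step is elementary, and uses the fact that the protocol of [1] collects bids before choosing winners.
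2. If every slot has a winner set with relative energy slack $\varepsilon$, our main mechanism has regret $O(\varepsilon^{-1}\sqrt{T\log(2I)})$ against per-slot lotteries and never overdraws a battery (Theorem 2).
3. Both mechanisms run in polynomial time, are horizon-truthful, and are individually rational on every run (Theorem 3).
4. With announced winners, every horizon-truthful mechanism has lottery regret or expected overrun $\Omega(\sqrt T/\log^{5/2}T)$ (Theorem 4). On the same inputs, a mechanism that is truthful only per auction has constant regret and no overrun.

The main mechanism controls batteries through one number, the probability of running the efficient lottery. This number responds to consumption, but it is a martingale under every bidding strategy. Bids therefore cannot change its future expectation.

Section II reviews related work, and Section III gives the model. Sections IV and V treat winner selection and payments. Section VI presents the lower bound, and Section VII concludes.

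## II. Related Work

We discuss three groups of work and compare the closest results in Table I.

**Online Optimization with Long-Term Constraints:** FLORA builds on the saddle-point method of Chen et al. [2]. Liu et al. [3] obtained regret $O(\max\{\sqrt{T\mathcal V_X},\mathcal V_g\})$ and violation $O(\max\{\sqrt T,\mathcal V_g\})$, where $\mathcal V_g$ is the constraint variation. They also obtained constant violation under a strengthened Slater condition. Supantha and Sinha [4] bounded both quantities by $O(\sqrt{T(1+\mathcal V_X)})$. These algorithms make continuous decisions before seeing the current input. We make no claim about that protocol.

Stradi et al. [5] let the algorithm see the input first. They proved $\widetilde O(\sqrt T)$ regret under hard budgets against lotteries that follow a spending plan. Our lottery benchmark is theirs for a uniform plan and deterministic inputs, a case in which they observe that the benchmark can be computed slot by slot. Their result also covers random inputs, but does not treat incentives.

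**Mechanisms for Forward-Looking Bidders:** Dai et al. [6] obtained $\widetilde O(\sqrt T)$ regret against the offline optimum under hard constraints. They assume i.i.d. inputs and discounting bidders, and obtain a nearly truthful equilibrium. Devanur et al. [7] and Feldman et al. [8] proved limits on truthful allocation of items that arrive online. The bank account mechanisms of Mirrokni et al. [9] secure dynamic truthfulness by making expected stage utility independent of the mechanism's state. We pursue a similar goal without a prior over values.

**Online Rounding:** Alaei's magician [10] turns one expected supply constraint into a hard one while giving every arrival the same chance of service. Each buyer is served once in that procedure. Our bidders return and observe outcomes, so the chance of service must also withstand their adaptive choices.

TABLE I: Comparison with the closest work

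| Work | Inputs | Benchmark | Regret | Long-term constraint | Incentives |
|---|---|---|---|---|---|
| [1] | Adversarial, Slater | Per-slot optimum | $T^{2/3}$ and variation terms | Fit $T^{2/3}$ and Jensen gap | Per auction |
| [5] | Adversarial distributions, void action | Per-slot lotteries | $\widetilde O(\sqrt T)$ | Hard | Not treated |
| [6] | I.i.d., void action | Offline optimum | $\widetilde O(\sqrt T)$ | Hard | Nearly truthful, discounted |
| Theorem 1 | Adversarial | Integral per-slot optimum | $\le1$ | Hard | Horizon-truthful |
| Theorem 2 | Adversarial, fallback with slack | Per-slot lotteries | $O(\sqrt T)$ | Hard | Horizon-truthful |

To our knowledge, neither the combination in the last row nor the lower bound of Theorem 4 was known.

## III. Model and Problem Formulation

### A. System Modeling

**Devices and Training:** There are devices $\mathcal I=\{1,\dots,I\}$ with battery capacities $\Omega_i>0$, and a known number $T$ of slots. In slot $t$, device $i$ has $d_{i,t}$ samples, local accuracy $\theta_{i,t}\in(0,1)$, and energy use $E_{i,t}\ge0$ per global iteration. A *cover* is a set $S$ with $\sum_{i\in S}d_{i,t}\ge D_t$, where $D_t>0$ is the required data volume. Training with $S$ takes

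$$K_t(S)=\frac1{1-\max_{i\in S}\theta_{i,t}}$$

global iterations. The formulation of [1] also permits more iterations, which can only increase cost and energy.

**Auction:** Device $i$ has a private cost $c_{i,t}\in[0,1]$. In each slot, the server observes the non-price inputs and bids $b_{i,t}\in[0,1]$. It then announces a cover $S_t$ and pays $r_{i,t}$. Costs and non-price inputs form an arbitrary sequence that does not depend on bids or on the server's coins. The server does not know future inputs. Mechanisms are Borel measurable, with integrable payments.

**Cost and Energy:** For a server cost coefficient $\zeta_t\ge0$, the social cost and normalized energy use are

$$f_t(S;c)=\sum_{i\in S}\big(c_i+\zeta_tK_t(S)\big),\qquad u_{i,t}(S)=\mathbf 1[i\in S]\,\frac{K_t(S)E_{i,t}}{\Omega_i/T}.$$

The server knows a bound $U\ge1$ on all $u_{i,t}(S)$, and a bound $H\ge\max\{I,U\}$ on all social costs. Polynomial time means polynomial in $I$, $T$, $H$, the input length, and $1/\varepsilon$ where $\varepsilon$ appears.

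### B. Problem Formulation

Problem (3) of [1] minimizes $\sum_tf_t(S_t;c_t)$ over covers, subject to $\sum_tu_{i,t}(S_t)\le T$ for every $i$. We use two benchmarks, in which $S$ ranges over covers and $p$ over distributions on covers:

$$V_t^{\rm int}(c)=\min\{f_t(S;c):u_t(S)\preceq\mathbf 1\},$$

$$V_t^{\rm lot}(c)=\min\{\mathbb E_pf_t(S;c):\mathbb E_pu_t(S)\preceq\mathbf 1\}.$$

Under truthful bidding, define

$$\mathrm{Dreg}=\mathbb E\sum_t\big(f_t(S_t;c_t)-V_t^{\rm int}(c_t)\big),\qquad \mathrm{Dfit}=\Big\|\Big[\mathbb E\sum_t(u_t(S_t)-\mathbf 1)\Big]^+\Big\|,$$

$$\mathrm{Lreg}=\mathbb E\sum_t\big(f_t(S_t;c_t)-V_t^{\rm lot}(c_t)\big),\qquad \mathrm{Hfit}=\mathbb E\Big\|\Big[\sum_t(u_t(S_t)-\mathbf 1)\Big]^+\Big\|.$$

The first pair are the metrics of [1], up to the unit of energy. The accuracy constraints included in their fit hold here in every slot. The second pair is stronger, since $\mathrm{Dreg}\le\mathrm{Lreg}$ and $\mathrm{Dfit}\le\mathrm{Hfit}$.

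The analysis in [1] also uses the relaxation of the winner indicators to $[0,1]^I$. Covers cannot track that relaxation. With one device, $d_{1,t}=2D_t$, unit cost, $\zeta_t=0$, and ample battery, every cover loses $1/2$ per slot.

**Assumption 1.** Every slot has a cover with $u_t(S)\preceq\mathbf 1$.

This only says that Dreg is defined.

**Assumption 2.** For a known $\varepsilon\in(0,1]$, every slot has a *fallback* cover $F_t$ with $u_t(F_t)\preceq(1-\varepsilon)\mathbf 1$. It is specified by the non-price inputs, and its social cost is at most $C$.

If the server can train on its own data, as the payment rule of [1] envisages, it acts as a device with no battery use and $\varepsilon=1$. Unlike the Slater point of [1], the fallback must be integral, but it may change arbitrarily between slots.

### C. Overview of the Proposed Mechanism

In each slot, the main mechanism computes a nearly optimal lottery from the current bids alone. It mixes this lottery with the fallback, using a weight supplied by a battery controller. It then draws the winners and pays them according to their winning probabilities.

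## IV. Online Social Cost Minimization

### A. Monotone Selection Algorithms

A rule for one slot is *monotone* if each device's winning probability is non-increasing in its own bid.

**Integral Rule:** Let $N=2IT$. For each $k\in\mathcal I$, put $K=1/(1-\theta_{k,t})$ and keep the devices with $\theta_{i,t}\le\theta_{k,t}$ and $KE_{i,t}\le\Omega_i/T$. Give device $i$ the weight $\lceil Nb_{i,t}\rceil+\lceil N\zeta_tK\rceil$. Find a lightest cover among the kept devices, if one exists, by dynamic programming over total weight. Output the lightest cover over all $k$. This is standard knapsack scaling; see [11] for monotone approximation schemes.

**Lottery Rule:** An approximate solution of the lottery problem need not be monotone. We solve a regularized problem and mix in a strictly monotone rule, a repair also used by Hartline and Lucier [12].

**Lemma 1.** *Under Assumption 2, a deterministic polynomial-time algorithm maps bids $b$ to an explicit distribution $p_t(b)$ on covers. The rule is monotone, and*

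$$\mathbb E_{p_t(b)}u_t(S)\preceq\mathbf 1,\qquad \mathbb E_{p_t(b)}f_t(S;b)\le V_t^{\rm lot}(b)+1/T.$$

*Proof.* See Appendix B. □

### B. Martingale Rounding Algorithm

Let $J=\lfloor\log_2T\rfloor$ and $\ell=\lceil1+\ln I\rceil$. *Phase* $j$ consists of the slots with $2^j\le T-t+1<2^{j+1}$. The phases occur in the order $J,\dots,0$. Phase $j$ has at most $2^j$ slots, and exactly $2^j$ if $j<J$.

In phase $j$, put $n=2^j$, and let $\lambda$ be the largest integer power of two not exceeding $\sqrt{\ell/(Un)}$. Define the affine function

$$\Phi_j(Z)=\frac2{\varepsilon n}\Big[2U+\lambda Un+\frac2\lambda\Big(\ell-1+\frac1I\sum_iZ_i\Big)\Big].\tag1$$

This is a pessimistic estimator in the sense of Raghavan [13]. It bounds the fraction of the next phase that the fallback needs in order to repay the current phase's excess consumption.

**Algorithm 1: Martingale Rounding**

Set $\gamma=1$. For $j=J,\dots,0$, do the following.

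1. Set $Z=\mathbf 1$ and $\alpha=\alpha_j^0:=[1-\Phi_j(\mathbf 1)]^+$.
2. In each slot $t$ of the phase:
   - Round $\gamma\alpha$ randomly to an adjacent multiple $q_t$ of $1/T$, preserving its mean. Exact multiples are unchanged.
   - Collect the bids. Let $P_t$ be the mixture of $p_t(b_t)$, with weight $q_t$, and $F_t$, with weight $1-q_t$. Draw $S_t\sim P_t$.
   - Put $\bar u_{i,t}=\mathbb E_{P_t}u_{i,t}(S)$. If $\alpha>0$, compute

$$Z_i'(S)=Z_i\,\frac{1+\lambda u_{i,t}(S)}{1+\lambda\bar u_{i,t}},\qquad \alpha\leftarrow\alpha\,\frac{[1-\Phi_j(Z'(S_t))]^+}{\mathbb E_{S\sim P_t}[1-\Phi_j(Z'(S))]^+},\qquad Z\leftarrow Z'(S_t).\tag2$$

3. Set $\gamma=\alpha$.

The rounding of $q_t$ serves only to keep the numbers short.

**Lemma 2.** *Under Assumption 2 and arbitrary bidding strategies, Algorithm 1 is well defined and maintains $0\le\alpha\le[1-\Phi_j(Z)]^+$. Every slot of phase $j$ satisfies $\mathbb Eq_t=\alpha_j^0\alpha_{j+1}^0$, where $\alpha_{J+1}^0=1$.*

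*Proof.* See Appendix C. □

### C. Regret and Fit Analysis

**Theorem 1.** *Under Assumption 1, the integral rule runs in polynomial time and has $\mathrm{Dreg}\le1$ and $\mathrm{Dfit}=\mathrm{Hfit}=0$.*

*Proof.* See Appendix A. □

**Theorem 2.** *Under Assumption 2, Algorithm 1 runs in polynomial time. For all bids and on every run, it selects a cover in each slot and respects every battery. Under truthful bidding,*

$$\mathrm{Lreg}\le1+\frac{72\,C}{\varepsilon}\sqrt{UT\lceil1+\ln I\rceil}.$$

*Proof.* See Appendix C. □

## V. Online Payment Allocation

### A. Payment Allocation Algorithm

Let $x_{i,t}(b)$ be the probability that device $i$ wins slot $t$ with bid $b$, given the other bids and, for Algorithm 1, given $q_t$. Losers receive nothing. A winner receives the one-parameter payment of Myerson [14] and Archer and Tardos [15], conditioned on winning:

$$r_{i,t}=b_{i,t}+\frac1{x_{i,t}(b_{i,t})}\int_{b_{i,t}}^1x_{i,t}(\xi)\,d\xi.\tag3$$

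Both selection rules round bids to a grid of polynomial size. The integral is therefore a finite sum that can be computed exactly in polynomial time.

### B. Economic Properties Analysis

**Definition 1 (Horizon Truthfulness).** *Fix any sequence of costs and non-price inputs, and let all devices other than $i$ bid their costs. Truthful bidding must maximize*

$$\mathbb E\sum_t\big(r_{i,t}-c_{i,t}\mathbf 1[i\in S_t]\big)$$

*among all strategies of device $i$. A strategy may use the entire input sequence, including its future, and all earlier winner sets.*

This is an ex post equilibrium requirement, in expectation over the mechanism's coins.

**Definition 2 (Individual Rationality).** *A truthful device has non-negative utility in every slot of every run.*

**Theorem 3.** *With payments (3), the integral rule under Assumption 1 and Algorithm 1 under Assumption 2 are horizon-truthful and individually rational. This remains true if bidders observe all past coins and weight the slots by arbitrary fixed non-negative discount factors.*

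*Proof.* See Appendix D. □

## VI. Lower Bound

Consider three devices with one sample each. In every slot, let

$$D_t=2,\qquad\zeta_t=0,\qquad\theta_t=(\tfrac12,\tfrac34,\tfrac12),\qquad E_t=(\tfrac12,\tfrac18,\tfrac18),\qquad\Omega_i=T.$$

Only the battery of device 1 can bind. Assumption 2 holds with $F_t=\{2,3\}$, $\varepsilon=1/2$, and $U=C=2$.

For *types* $a_t,z_t\in\{0,1\}$, define the nominal costs

$$c_{1,t}=\frac{2+4a_t}{10},\qquad c_{2,t}=\frac{9-2z_t}{10},\qquad c_{3,t}=1.$$

For $T\ge4$, let $\mathcal C$ contain all cost sequences obtained from a nominal sequence by moving each $c_{1,t}$ and $c_{2,t}$ by at most $1/(4T)$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $T$, every horizon-truthful mechanism for this system has a sequence in $\mathcal C$ on which*

$$\max\{\mathrm{Lreg},\mathrm{Hfit}\}\ge c_0\frac{\sqrt T}{(\ln T)^{5/2}}.$$

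*Neither individual rationality nor computational efficiency is assumed.*

*Proof.* See Appendix E. □

The bound disappears if either the fit metric or the truthfulness requirement is weakened.

**Expected Consumption:** Drawing from $p_t(b_t)$ independently in every slot gives $\mathrm{Lreg}\le1$ and $\mathrm{Dfit}=0$ by Lemma 1. This mechanism is horizon-truthful, by Appendix D with $q_t=1$.

**Per-Auction Truthfulness:** Call a slot contested if $b_{1,t}+b_{3,t}>2b_{2,t}$. Alternate between $\{2,3\}$ and $\{1,2\}$ in contested slots, starting with $\{2,3\}$, and choose $\{1,3\}$ otherwise. Each slot's rule is monotone, so (3) makes each auction truthful. No battery is overdrawn. On $\mathcal C$, the contested slots are those with $a_t=z_t=1$, and (7) below gives $\mathrm{Lreg}\le2$.

## VII. Conclusion

Given a fallback with energy slack, hard batteries and horizon truthfulness can be enforced together at regret $O(\sqrt T)$ against per-slot lotteries. With announced winners, this is optimal within a factor $O(\log^{5/2}T)$. We do not close that factor or establish the optimal dependence on $I$, $U$, and $\varepsilon$. Misreporting of non-price inputs is outside our model.

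## Appendix

### A. Proof of Theorem 1

We use the following *exchange argument*. Suppose that a parameter $\beta$ enters an objective only through a term $\beta x_i$, and does not affect the feasible set. Let $x$ and $x'$ come from minimizers for $\beta<\beta'$. Adding the two optimality inequalities gives $(\beta'-\beta)(x_i'-x_i)\le0$, so $x_i'\le x_i$.

The integral rule minimizes total weight over pairs $(k,S)$ and sees only rounded bids. The exchange argument shows that it is monotone. Total weights are at most $NH+2I$, so the dynamic program is polynomial.

The selected pair has $K_t(S_t)\le K$. Hence $u_t(S_t)\preceq\mathbf 1$, and $Nf_t(S_t;c_t)$ is at most its weight. An optimal cover for $V_t^{\rm int}$, paired with a member of largest $\theta$, has weight at most $NV_t^{\rm int}+2I$. The regret per slot is thus at most $2I/N=1/T$. □

### B. Proof of Lemma 1

Drop the index $t$. Put

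$$\tau=\frac1{\lceil6H^2T/\varepsilon\rceil},\qquad\kappa=\frac{\tau^5}{4I^2},\qquad w=\frac{2\tau H}\varepsilon.$$

Round the bids up to multiples $\hat b_i$ of $\tau$. For a distribution $p$ on covers, let $x(p)$ be its winning probabilities and $u(p)$ its expected energy vector. Define

$$\Psi(p)=\mathbb E_pf(S;\hat b)+\tau\|x(p)\|^2+\tau^{-3}\|[u(p)-\mathbf 1]^+\|^2.$$

**Computation.** We find $\tilde p$ with $\Psi(\tilde p)\le\min\Psi+\kappa$, using the following form of [16, Theorem 1]. Let a convex function have a $\Lambda$-Lipschitz gradient on a compact convex set of diameter at most $\Delta$. Run the Frank–Wolfe method with steps $2/(k+2)$, solving linear subproblem $k$ within $\Lambda\Delta^2/(k+2)$. After $k\ge1$ steps, the error is at most $4\Lambda\Delta^2/(k+2)$.

Apply this on the convex hull of the vectors $(\mathbf 1_S,f(S;\hat b),u(S))$, with $\Lambda=2\tau^{-3}$ and $\Delta^2=I+H^2+IU^2$. Gradient entries are non-negative and polynomially bounded. Once the largest permitted $\theta$ is fixed, a linear subproblem asks for a lightest cover under non-negative item weights. Scaling and dynamic programming solve it to any inverse-polynomial additive error, as in Appendix A. We obtain $\tilde p$ explicitly in polynomial time, as a function of $\hat b$.

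Define $p^\circ$ as follows. Choose $i$ uniformly. If $\mathcal I\setminus\{i\}$ is a cover, output it with probability $\hat b_i$. In all other cases, output $\mathcal I$. Our rule is

$$p(b)=(1-\tau-w)\tilde p+\tau p^\circ+w\,\delta_F,$$

where $\delta_F$ is the point mass at the fallback. The weights are valid because $\tau\le1/6$ and $w\le1/3$.

**Energy and cost.** Evaluating $\Psi$ at an optimal lottery gives

$$\Psi(\tilde p)\le V^{\rm lot}(b)+2\tau I+\kappa\le4H.$$

Thus $\|[u(\tilde p)-\mathbf 1]^+\|^2\le4H\tau^3\le\tau^2$, and $u_i(p(b))-1\le\tau+\tau U-w\varepsilon\le0$. The expected cost exceeds $V^{\rm lot}(b)$ by at most

$$2\tau I+\kappa+(\tau+w)H\le6\tau H^2/\varepsilon\le1/T.$$

**Monotonicity.** For a minimizer $p^*$ of $\Psi$, strong convexity in $x$ gives

$$\|x(\tilde p)-x(p^*)\|\le\sqrt{\kappa/\tau}=\tau^2/(2I).$$

By the exchange argument, $x_i(p^*)$ is non-increasing in $\hat b_i$. An increase of $\hat b_i$ therefore raises $x_i(\tilde p)$ by at most $\tau^2/I$. If $\mathcal I\setminus\{i\}$ is a cover, the same increase lowers $\tau x_i(p^\circ)=\tau(1-\hat b_i/I)$ by at least $\tau^2/I$. Otherwise, $i$ belongs to every cover and always wins. □

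### C. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* The invariant holds at the start of a phase. Suppose that it holds before a slot and $\alpha>0$. Condition on the past, the current bids, and $q_t$. Then $\mathbb EZ'(S)=Z$. Since $\Phi_j$ is affine,

$$\mathbb E[1-\Phi_j(Z'(S))]^+\ge1-\Phi_j(Z)\ge\alpha.$$

The denominator in (2) is therefore positive, and the invariant is preserved. The new $\alpha$ has conditional mean equal to the old one. If $\alpha=0$, nothing changes.

Hence $\alpha$ is a martingale within each phase, starting from the constant $\alpha_j^0$. The factor $\gamma$ is known when phase $j$ starts and has mean $\alpha_{j+1}^0$. It follows that $\mathbb Eq_t=\mathbb E[\gamma\alpha]=\alpha_j^0\alpha_{j+1}^0$. □

*Proof of Theorem 2.* For phase $j$, put $\sigma=\sqrt{U\ell n}$. Then $\lambda Un\le\sigma$ and $2\sigma\le2\ell/\lambda\le4\sigma$. In particular, $\Phi_j(\mathbf 1)\ge4\sigma/n$. So $\alpha_j^0>0$ implies $j\ge1$ and $\lambda U\le1$.

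**Regret.** If $\sigma\le n$, then $U\le\sigma$, and (1) gives

$$1-\alpha_j^0\le\frac{14\sigma}{\varepsilon n}.$$

If $\sigma>n$, this inequality is trivial. By Lemma 2,

$$\sum_t(1-\mathbb Eq_t)\le\sum_{j=0}^J\tfrac32\,2^j(1-\alpha_j^0)\le\frac{21\sqrt{U\ell}}\varepsilon\sum_{j=0}^J2^{j/2}\le\frac{72\sqrt{U\ell T}}\varepsilon.$$

By Lemma 1, the expected cost in slot $t$ is at most $V_t^{\rm lot}+1/T+C(1-\mathbb Eq_t)$. Summing proves the regret bound.

**Batteries.** Fix a device and a run. Write $u_t$ for its realized consumption and $\bar u_t$ for the mean under $P_t$. Lemma 1 and Assumption 2 give

$$\bar u_t\le1-\varepsilon(1-q_t).\tag4$$

Consider a phase with $\alpha_j^0>0$. Let $Q$ be the running sum of $u_t-\bar u_t$ in this phase. For $0\le u\le U$, we have $\lambda u/(1+\lambda U)\le\ln(1+\lambda u)\le\lambda u$. As long as (2) is being applied, the device's coordinate $Z_i$ therefore satisfies

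$$\sum u_t\le(1+\lambda U)\Big(\sum\bar u_t+\frac{\ln Z_i}\lambda\Big),$$

with sums over the elapsed slots of the phase. Now use $\sum\bar u_t\le n$, $\lambda U\le1$, and $\ln Z_i\le\ln I+\frac1I\sum_kZ_k$. We obtain

$$Q\le\tfrac12\varepsilon n\,\Phi_j(Z)-2U.\tag5$$

Let $Q_j$ and $\alpha_j^{\rm end}$ be the values at the end of the phase. We claim that

$$Q_j\le\tfrac12\varepsilon n(1-\alpha_j^{\rm end})-U.\tag6$$

If $\alpha_j^{\rm end}>0$, this follows from (5) and the invariant. Otherwise, consider the slot in which $\alpha$ becomes zero. Before that slot, $\Phi_j(Z)<1$, so $Q\le\varepsilon n/2-2U$. The slot adds at most $U$. Every later slot of the phase has $q_t=0$ and $u_t=\bar u_t$. This proves (6).

The next phase has exactly $n/2$ slots, each with $q_t\le\alpha_j^{\rm end}+1/T$. Since $U\ge1$,

$$\varepsilon\sum_{t\text{ in phase }j-1}(1-q_t)\ge\tfrac12\varepsilon n(1-\alpha_j^{\rm end})-1\ge Q_j.$$

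A phase with $\alpha_j^0=0$, including the last phase, has $Q_j=0$. By (4),

$$\sum_t(u_t-1)\le\sum_jQ_j-\varepsilon\sum_t(1-q_t)\le0.$$

**Running time.** Each $P_t$ has polynomial support and bit length, because $q_t$ lies on a fixed grid. Each $Z_i$ is a product of at most $T$ rationals of polynomial length. The factors applied to $\alpha$ depend only on $P_t$, $Z$, and the slot's energies, so they also have polynomial length. □

### D. Proof of Theorem 3

Every winner receives at least its bid, which gives individual rationality.

Fix device $i$ and let the others bid truthfully. Given the past and $q_t$, the function $x=x_{i,t}$ is non-increasing. With cost $c=c_{i,t}$, bid $b$ has expected slot utility

$$(b-c)x(b)+\int_b^1x(\xi)\,d\xi\le\int_c^1x(\xi)\,d\xi,$$

with equality at $b=c$. The formula also holds when $x(b)=0$.

For the integral rule, the right side does not depend on the past. For Algorithm 1, it equals $q_tG_t+(1-q_t)G_t'$, where $G_t$ and $G_t'$ are the corresponding integrals for the lottery and the fallback. These two numbers depend only on the fixed inputs of slot $t$. By Lemma 2, $\mathbb Eq_t$ is the same under every strategy.

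Truthful bidding thus maximizes the expected utility of all slots simultaneously. Summing with any non-negative weights completes the proof. □

### E. Proof of Theorem 4

We first show that a device cannot affect its own future winning probabilities. We then construct a random variable that must be small if regret and overrun are small. Finally, a correlation argument shows that it is large.

**Lemma 3.** *For a horizon-truthful mechanism, one can fix a cost within $1/(4T)$ of the nominal cost for each slot and each type of devices 1 and 2, with the following property. Let $t\le s$, and let $h$ be a history of winner sets before slot $t$. Then $\Pr(h,\,1\in S_s)$ does not depend on $a_t,\dots,a_{s-1}$, and $\Pr(h,\,2\in S_s)$ does not depend on $z_t,\dots,z_{s-1}$.*

*Proof.* Fix a device $i$, the other devices' costs, its own costs before $t$, and $h$. Suppose that it bids truthfully before $t$ and then bids $b=(b_t,\dots,b_T)$. Let $A_s(b)=\Pr(h,\,i\in S_s)$, and let $r(b)$ be the expectation of its total payment times the indicator of $h$. Put

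$$v(c)=r(c)-\sum_{s\ge t}c_sA_s(c).$$

A device with remaining costs $c$ may switch to $b$ exactly when $h$ occurs. Horizon truthfulness therefore implies

$$v(c)\ge v(b)-\sum_{s\ge t}(c_s-b_s)A_s(b).$$

So $v$ is convex and Lipschitz, with subgradient $-A(b)$ at $b$. Since the mechanism is online, $A_s$ depends only on $b_t,\dots,b_s$. Lowering the coordinates to zero in the order $t,t+1,\dots,T$ gives

$$v(c)=v(0)-\sum_{s\ge t}\int_0^{c_s}A_s(0,\dots,0,\xi)\,d\xi.$$

Thus $v$ is a sum of convex functions $v_s(c_s)$ of one variable. Outside a countable set of values of $c_s$, we have $A_s(c)=-v_s'(c_s)$, whatever the other coordinates of $c$ are.

Now draw the $4T$ costs independently and uniformly from their intervals. The lemma requires finitely many equalities. Given all the other costs, each equality can fail for only countably many values of the relevant cost in slot $s$. By Fubini's theorem, all of them hold with probability one. □

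Fix these costs. Let $R$ be the maximum of $1$ and the suprema of Lreg and Hfit over $\mathcal C$. Write $\lesssim$ and $\approx$ for inequality and equality up to an absolute constant times $R$. Write $\langle\varphi\rangle=\mathbb E\sum_t\varphi_t$.

Put $y_t=\mathbf 1[2\in S_t]$ and $m_t=2\cdot\mathbf 1[1\notin S_t]$. The pair $(y_t,m_t)$ is $(0,0)$, $(1,0)$, or $(1,2)$, and $u_{1,t}(S_t)-1=y_t-m_t$. At nominal costs,

$$\begin{aligned}10\big(f_t(S_t)-f_t(\{1,3\})\big)&\ge(4-2a_t)m_t-(1+2z_t)y_t,\\10\big(V_t^{\rm lot}-f_t(\{1,3\})\big)&=-a_tz_t.\end{aligned}\tag7$$

The first line is an equality for covers of size two. For the second, a feasible lottery has $\mathbb Em\ge\mathbb Ey$, so its value is at least $(3-2a_t-2z_t)\mathbb Ey\ge-a_tz_t$. This is attained by $\{1,3\}$ when $a_tz_t=0$, and otherwise by the even mixture of $\{1,2\}$ and $\{2,3\}$.

The perturbation of costs changes regret by at most $1$. For every distribution of types, we therefore have

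$$\langle(4-2a)m-(1+2z)y+az\rangle\lesssim0,\tag8$$

$$\langle y-m\rangle\lesssim0.\tag9$$

**Random types.** We use sequences that are uncertain at every time scale, as in lower bounds for selective prediction [17]. Let $L=\lceil\log_2T\rceil$ and $\rho=1/(2L)$. A *block* is a dyadic subinterval of $\{1,\dots,2^L\}$ of length at most $2^{L-1}$. Erase each block independently with probability $\rho$.

Let $g_t$ indicate that none of the $L$ blocks containing $t$ is erased. Put $a_t=g_t\beta_t$, where the $\beta_t$ are independent fair bits. Let $z_t=g_t'\beta_t'$ come from an independent copy of the construction. In every slot, both types have mean

$$\pi=(1-\rho)^L/2\ge1/4.$$

An *environment* is a pair in $\{0,1,*\}^2$. It specifies whether each of the sequences $a$ and $z$ is constantly $0$, constantly $1$, or random as above.

**Lemma 4.** *In environment $(*,*)$,*

$$\langle(1-a)m\rangle\approx0,\qquad\langle(1-z)y\rangle\approx0,\qquad\langle azm\rangle\approx\pi^2T,\qquad\langle zy\rangle\gtrsim\pi^2T.$$

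*Proof.* Lemma 3 with $t=1$ gives a transfer principle. Given the sequence $z$ and the value $a_s$, the mean of $m_s$ is the same as if $a$ were constant. The same holds for $y_s$ with $a$ and $z$ interchanged.

If $a\equiv0$, adding three times (9) to (8) gives $\langle m+(2-2z)y\rangle\lesssim0$. If $z\equiv0$, adding twice (9) gives $\langle(2-2a)m+y\rangle\lesssim0$. By transfer, the first two claims hold in all nine environments. Since $m\le2y$, so does $\langle(1-z)m\rangle\approx0$.

In $(1,1)$, adding twice (9) to (8) gives $\langle y\rangle\approx T$. Now consider $(1,1)$ or $(1,*)$, and let $\bar z\in\{1,\pi\}$ be the mean of $z_t$. By transfer, $\langle y\rangle\approx\langle zy\rangle\approx\bar zT$. Then (9) gives $\langle m\rangle\gtrsim\bar zT$, while (8) gives $\langle m\rangle\lesssim\bar zT$. Hence $\langle zm\rangle\approx\bar zT$. Transfer yields the third claim, and also $\langle am\rangle\approx\pi T$ in $(*,1)$.

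In $(*,1)$, inequality (8) now gives $3\langle y\rangle\gtrsim2\langle am\rangle+\pi T\approx3\pi T$. A last transfer gives the fourth claim. □

From now on, the environment is $(*,*)$. Define

$$X_t=z_t(y_t-a_tm_t)\in[-1,1],\qquad X=\sum_tX_t.$$

Lemma 4 gives $\mathbb EX\gtrsim0$. Using $m_t\le2y_t$, we also have

$$X_t\le(y_t-m_t)+(1-z_t)y_t+(1-a_t)m_t.$$

The bound $\mathrm{Hfit}\le R$ and Lemma 4 then give $\mathbb EX^+=O(R)$. Therefore

$$\mathbb E|X|=2\mathbb EX^+-\mathbb EX=O(R).\tag{10}$$

**Lemma 5.** *There is a sum $Y=\sum_tY_t$ of martingale differences with $|Y_t|\le33L^2$ and $\mathbb E[XY]\ge\frac12\langle azm\rangle$.*

*Proof.* Let $\mathcal B_t$ be the partition of $\{t+1,\dots,2^L\}$ into maximal blocks, and put $k=|\mathcal B_t|\le L$. Using the erasures that define $a$, set

$$W_t=\begin{cases}(1-k)(1-\rho)^{-k}&\text{if no block of }\mathcal B_t\text{ is erased},\\\rho^{-1}(1-\rho)^{1-k}&\text{if exactly one is erased},\\0&\text{otherwise}.\end{cases}$$

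Then $|W_t|\le4L$ and $\mathbb EW_t=(1-k)+k=1$. For each $B\in\mathcal B_t$,

$$\mathbb E\big[W_t\,\mathbf 1[B\text{ is not erased}]\big]=(1-k)+(k-1)=0.\tag{11}$$

Define $W_t'$ in the same way for $z$. These weights depend only on erasures that do not affect slots $1,\dots,t$.

Let $\nu_t$ be the probability that $1\notin S_t$, given the earlier types and winner sets, when the current types are set to $a_t=z_t=1$. Put $Y_t=Y_t^{(1)}+Y_t^{(2)}$, where

$$Y_t^{(1)}=-a_tz_t(m_t-2\nu_t)W_tW_t',\qquad Y_t^{(2)}=-\nu_tg_tg_t'(2\beta_t-1)(2\beta_t'-1).$$

Let $\mathcal F_t$ be generated by all erasures and by the bits and winner sets through slot $t$. Both terms are $\mathcal F_t$-measurable and have mean zero given $\mathcal F_{t-1}$. Also $|Y_t|\le32L^2+1$. We evaluate $\mathbb E[X_sY_t]$ in three cases.

*Case $s<t$.* The expectation is zero, since $X_s$ is $\mathcal F_{t-1}$-measurable.

*Case $s>t$.* We show that $z_sa_sm_s$ is orthogonal to both terms. The argument for $z_sy_s$ is the same, using device 2.

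For $Y_t^{(1)}$, condition on all erasures and bits and on $S_1,\dots,S_t$. By Lemma 3, applied from slot $t+1$, the conditional mean of $z_sa_sm_s$ is $a_s\psi$. Here $\psi$ depends only on $a_1,\dots,a_t$, the sequence $z$, and $S_1,\dots,S_t$. Now average over the erasures of $\mathcal B_t$ that define $a$. They are independent of the other conditioning variables and enter $a_s\psi Y_t^{(1)}$ only through $a_sW_t$. As a function of these erasures, $a_s$ is a constant times the indicator that the block of $\mathcal B_t$ containing $s$ is not erased. The average is zero by (11).

For $Y_t^{(2)}$, condition on all erasures and bits and on $S_1,\dots,S_{t-1}$. By Lemma 3, the conditional mean of $z_sa_sm_s$ does not depend on $\beta_t$. Averaging over $\beta_t$ gives zero.

*Case $s=t$.* Given $\mathcal F_{t-1}$ and $a_t=z_t=1$, we have $(m_t,X_t)=(2,-1)$ with probability $\nu_t$. Otherwise $m_t=0$ and $X_t\in\{0,1\}$. The product $W_tW_t'$ has mean one and is independent of the types and winners through slot $t$. Hence

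$$\mathbb E[X_tY_t^{(1)}]\ge\mathbb E[a_tz_t\cdot2\nu_t(1-\nu_t)].$$

On $\{a_t=z_t=1\}$, we have $Y_t^{(2)}=-\nu_t$, and the conditional mean of $X_t$ is at most $1-2\nu_t$. Outside this event, $X_tY_t^{(2)}$ can be nonzero only if $g_t=z_t=1$ and $\beta_t=0$. It then equals $\nu_ty_t\ge0$. Thus

$$\mathbb E[X_tY_t^{(2)}]\ge\mathbb E[a_tz_t\,\nu_t(2\nu_t-1)].$$

Adding the two bounds gives $\mathbb E[X_tY_t]\ge\mathbb E[a_tz_t\nu_t]=\frac12\mathbb E[a_tz_tm_t]$. Summing over $s$ and $t$ proves the lemma. □

Put $\Gamma=33L^2\sqrt{6T\ln T}$. Azuma's inequality gives $\Pr(|Y|>\Gamma)\le2T^{-3}$, and $|XY|\le33L^2T^2$ always holds. Lemmas 4 and 5 and (10) give

$$\frac T{32}-O(R)\le\mathbb E[XY]\le\Gamma\,\mathbb E|X|+\frac{66L^2}T=O(\Gamma R).$$

Hence $R=\Omega(\sqrt T/(\ln T)^{5/2})$. For large $T$ this bound exceeds $1$, so it applies to the supremum of $\max\{\mathrm{Lreg},\mathrm{Hfit}\}$ over $\mathcal C$. □
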